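# A threshold at ratio 2 for shortlisting constraints in the covering-type k-violation linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covering-type $k$-violation linear program, any $k$ constraints may be dropped. We ask how many constraints must remain candidates for dropping. An $\alpha$-shortlist is a set $R$ of constraints such that, for every set $S$ of at most $k$ constraints, dropping only $S\cap R$ gives an optimal value at most $\alpha$ times that of dropping $S$. We show that the worst-case size of a smallest shortlist is $k$ for $\alpha\ge2$ and $2^{\Theta(k)}$ for every fixed $\alpha\in(1,2)$. It is polynomial in $k$ exactly when $\alpha\ge 2-O(1/\sqrt k)$. The upper bounds for $\alpha<2$ are attained in polynomial time. Unless P = NP, the threshold 2 persists for polynomial-time algorithms even if only the optimal value has to be preserved: for fixed $\alpha<2$, they cannot always reduce the candidates to polynomially many in $k$.

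## 1 Introduction

A model that tolerates a few violated constraints needs a binary variable for every constraint, although nearly all of these variables are zero in any feasible solution. It is natural to try to fix most of them to zero in advance. We study this for the covering-type $k$-violation linear program (CKVLP), which is the following mixed-integer program.

$$\begin{array}{lll}\min & cx & \\ \text{s.t.} & a_ix+z_i\ge1 & \forall i\in M,\\ & \sum_{i\in M}z_i\le k, & \\ & x\ge0, & \\ & z_i\in\{0,1\} & \forall i\in M.\end{array}\tag{1}$$

Here $M=\{1,\dots,m\}$, $1\le k<m$, and $c$ and the $a_i$ are nonnegative row vectors. The right-hand sides have been scaled to 1, and we call the constraint $a_ix\ge1$ row $i$. Unless stated otherwise every $a_i$ is nonzero, since a zero row can be deleted after lowering $k$ by one.

Qiu et al. [14] prove strong NP-hardness of CKVLP and give an exact method. Dinitz and Gupta [3] obtain approximation ratios that are polylogarithmic in the row and column sparsity. Takazawa, Mizuno and Kitahara [15] rank the rows by their $z$-values in the LP relaxation, drop the first $k$, and scale $x$. This gives the ratio $k+1$, which equals the integrality gap. Xie and Ahmed [16] obtain constant ratios by scaling when a constant factor more violations are allowed.

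The algorithm of [15] names $k$ rows and commits to them. Suppose that we may name more rows, and still violate at most $k$ of them. How many must we name to lose only a factor $\alpha$?

Call $S\subseteq M$ *small* if $|S|\le k$, and put
$$g(S)=\min\{cx \mid x\ge0,\ a_ix\ge1\ \ \forall i\notin S\}.$$
The optimal value $OPT$ of (1) is the minimum of $g$ over the small sets. We call $R\subseteq M$ an *$\alpha$-shortlist* if
$$g(S\cap R)\le\alpha\,g(S)\quad\text{for every small }S.$$
We call $R$ a *weak $\alpha$-shortlist* if (1), with $z_i=0$ for all $i\notin R$, has value at most $\alpha\,OPT$. Every shortlist is a weak shortlist. A shortlist also remains valid if we later add penalties for violations or forbid some of them. Let $s(k,\alpha)$ be the supremum, over all instances with violation bound $k$, of the size of a smallest $\alpha$-shortlist.

We prove the following bounds, which do not depend on the numbers of rows and variables.

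| Ratio $\alpha$ | $s(k,\alpha)$ |
|---|---|
| $\alpha\ge2$ | exactly $k$ |
| $2-\varepsilon_k$ with $0<\varepsilon_k<1$ | $k^{O(1)}$ if and only if $\varepsilon_k=O(1/\sqrt k)$ |
| $2-\varepsilon$ with $0<\varepsilon\le1/16$ | between $2^{\varepsilon^2k/6-1}$ and $k\,(1/\varepsilon)^{O(1+\varepsilon^2k)}$ |
| fixed $\alpha\in(1,2)$ | $2^{\Theta(k)}$ |
| $1+\theta$ with $\theta\to0$ and $k\to\infty$ | $(1/\theta)^{(1+o(1))k}$ |

For $\alpha<2$, shortlists meeting the upper bounds can be computed in polynomial time. A weak shortlist of size at most $k$ always exists, so the only difficulty is to find one. For every fixed $\alpha<2$, we show that no polynomial-time algorithm always finds one of size $k^{O(1)}$ unless P = NP. Under the Exponential Time Hypothesis (ETH), the same holds for size $2^{k/\log^Dk}$, where $D$ depends on $\alpha$.

We know of no earlier study of shortlists. The closest structural result is due to Feldman and Vondrák [6], who approximate XOS functions (maxima of nonnegative additive functions) by functions of few elements. By LP duality, $X\mapsto g(M\setminus X)$ is an XOS function. Their error for XOS functions is additive and averaged over the uniform distribution, while ours is multiplicative and holds for every deletion of at most $k$ elements. Weak shortlists are in the spirit of lossy kernels [13] and of kernels for covering integer programs [12]. They reduce only the number of binary variables, however, and the remaining program still has to be solved.

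## 2 A $(2-\varepsilon)$-shortlist algorithm

We first give an algorithm for ratios slightly below 2, and then instances showing that its output cannot be much smaller. Write $t_+=\max\{t,0\}$. After the variables $z_i$ are eliminated, the LP relaxation of (1) reads

$$\min\{cx\mid x\in P\},\qquad P=\Big\{x\ge0\ \Big|\ \sum_{i\in M}(1-a_ix)_+\le k\Big\}.\tag{2}$$

Let $L$ be its value, and let $x^S$ be a vector attaining $g(S)$. If $S$ is small, then $x^S\in P$, so $L\le g(S)$.

**Lemma 1.** *Let $R,S\subseteq M$, $0\le\tau<1$ and $0\le\beta\le1$. Suppose that $x\ge0$ satisfies $a_ix\ge1-\tau$ for all $i\notin R$, and $a_ix\ge\beta$ for all $i\notin S$. Then*
$$g(S\cap R)\le\frac{cx}{1-\tau}+(1-\beta)\,g(S).$$

*Proof.* Consider $x/(1-\tau)+(1-\beta)x^S$. The first summand alone satisfies the rows outside $R$. Each row outside $S$ receives at least $\beta+(1-\beta)=1$. □

The case $\beta=0$ settles the ratios $\alpha\ge2$. Take an optimal $x$ of (1), let $R$ be the set of rows that it violates, and put $\tau=0$. This gives $s(k,2)\le k$. Conversely, consider the rows $x_i\ge1$ for $i=1,\dots,k+1$ with objective $x_1+\dots+x_k$. Since $g(\{1,\dots,k\})=0$, every shortlist contains the first $k$ rows. Hence $s(k,\alpha)\ge k$ for all $\alpha$, with equality for $\alpha\ge2$.

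For an efficient version, take an optimal $x$ of (2), put $\tau=\varepsilon/(1+\varepsilon)$, and let $R=\{i\mid a_ix<1-\tau\}$. This is the scaling used in [15, 16], and it gives a $(2+\varepsilon)$-shortlist of size at most $k(1+1/\varepsilon)$.

To get below 2 we use $\beta>0$, which we must arrange without knowing $S$. We first find a point of $P$ that gives a fixed amount to all but a few rows outside $S$. We then guess the exceptional rows in $r$ separate pieces, which takes far fewer guesses than guessing them together. The splitting is borrowed from the theory of cover-free families [4, 8].

Fix an integer $r\ge2$ and put
$$\varepsilon=\frac1{8r},\qquad h=\Big\lceil\frac{k}{r(r-1)}\Big\rceil.$$

**Algorithm 1**

**Step 1:** Compute $L$ and set $B=L/(1-\varepsilon)^2$.

**Step 2:** Find a minimizer $\bar x$ of
$$\Phi(x)=\sum_{i\in M}\Big(\frac1r-a_ix\Big)_+$$
over $\{x\in P\mid cx\le B\}$. Set $H=\{i\in M\mid a_i\bar x<1/r\}$.

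**Step 3:** For every $A\subseteq H$ with $|A|\le h$, including $A=\emptyset$, find a minimizer $y^A$ of $cx$ over $\{x\in P\mid a_ix\ge1\ \ \forall i\in A\}$.

**Step 4:** Output the set $R$ of rows $i$ such that $a_i\bar x<1-\varepsilon$, or $a_iy^A<1-\varepsilon$ for some $A$.

Each minimization is a feasible linear program whose objective is nonnegative.

**Lemma 2.** *We have $|H|\le2k$. If $S$ is small and $g(S)\le B$, then $|H\setminus S|\le k/(r-1)$.*

*Proof.* At $\bar x$, each row of $H$ contributes more than $1/2$ to the sum in (2). This proves the first claim.

The point $x^S$ is feasible in Step 2. Move from $\bar x$ to $(1-\lambda)\bar x+\lambda x^S$ for a sufficiently small $\lambda>0$. The terms of $\Phi$ change as follows.

- For $i\notin S\cup H$, the term remains zero.
- For $i\in S$, the term is convex and is at most $1/r$ at $x^S$, so it increases by at most $\lambda/r$.
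- For $i\in H\setminus S$, the term decreases by $\lambda(a_ix^S-a_i\bar x)\ge\lambda(1-1/r)$.

Since $\bar x$ is a minimizer, $(1-1/r)\,|H\setminus S|\le k/r$. □

**Theorem 1.** *The output of Algorithm 1 is a $\big(2-\frac1{8r}\big)$-shortlist with*
$$|R|\le8rk\big(1+(2er^2)^h\big).\tag{3}$$
*A shortlist with this ratio and size bound can be found in polynomial time.*

*Proof.* Fix a small set $S$. If $g(S)>B$, apply Lemma 1 with $x=y^\emptyset$, $\tau=\varepsilon$ and $\beta=0$. Since $cy^\emptyset=L=(1-\varepsilon)^2B$, we get
$$g(S\cap R)\le(1-\varepsilon)B+g(S)\le(2-\varepsilon)g(S).$$

Now let $g(S)\le B$. By Lemma 2, we can partition $H\setminus S$ into possibly empty sets $A_1,\dots,A_r$ of size at most $h$. Put
$$x=\frac12\bar x+\frac1{2r}\sum_{j=1}^ry^{A_j}.$$
This is a convex combination of points used in Step 4, so $a_ix\ge1-\varepsilon$ for all $i\notin R$. Every row $i\notin S$ satisfies $a_ix\ge1/(2r)=4\varepsilon$. Indeed, it receives this amount from $\bar x$ if $i\notin H$, and from $y^{A_j}$ if $i\in A_j$.

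Since $A_j\cap S=\emptyset$, the point $x^S$ is feasible for the program defining $y^{A_j}$. Thus $cy^{A_j}\le g(S)$. Also $c\bar x\le B\le g(S)/(1-\varepsilon)^2$. Lemma 1 now gives
$$g(S\cap R)\le\big(\psi(\varepsilon)+1-4\varepsilon\big)g(S),\qquad\psi(\varepsilon)=\frac1{2(1-\varepsilon)^3}+\frac1{2(1-\varepsilon)}.$$
The function $\psi$ is convex, $\psi(0)=1$, and $\psi(1/16)<1.15<1+3/16$. Hence $\psi(\varepsilon)\le1+3\varepsilon$ on $[0,1/16]$, and the ratio is at most $2-\varepsilon$.

A point of $P$ has at most $k/\varepsilon=8rk$ rows with value below $1-\varepsilon$. The number of sets in Step 3 is at most
$$\sum_{j\le h}\binom{2k}{j}\le\Big(\frac{2ek}h\Big)^h\le(2er^2)^h.$$
This proves (3). If the right side of (3) is at least $m$, we simply output $M$. Otherwise the algorithm solves $O(m)$ linear programs of polynomial size. □

For example, $r=\lceil\sqrt k\rceil+1$ gives $h=1$, ratio $2-\Omega(1/\sqrt k)$ and size $O(k^{5/2})$.

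We turn to lower bounds. Let $G_1,\dots,G_t$, where $t\ge2$, be $w$-element subsets of $[p]=\{1,\dots,p\}$ with $p-w<k$. Consider the instance with violation bound $k$ and the following objective and rows.

$$\begin{array}{lll}\min&\sum_{j=1}^tx_j&\\ \text{rows}&\sum_{j:\,i\in G_j}x_j\ge1&\forall i\in[p],\\ &\sum_{j'\ne j}x_{j'}\ge1&\forall j\in[t],\text{ in }k-p+w\text{ copies}.\end{array}\tag{4}$$

We call the first kind *selector rows*, and the second kind the *private rows* of $j$.

**Lemma 3.** *Let $0<\varepsilon<1$. If $|G_j\cap G_{j'}|<\varepsilon w$ for all $j\ne j'$, then $s(k,2-\varepsilon)\ge(k-p+w)\,t$.*

*Proof.* We may assume that the sets cover $[p]$, since deleting unused points only strengthens the claim. Choose $\varepsilon'<\varepsilon$ such that all the intersections have size at most $\varepsilon'w$.

Fix $j$, and let $S$ consist of the private rows of $j$ and the selector rows outside $G_j$. Then $|S|=k$, and the $j$th unit vector shows that $g(S)\le1$.

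Suppose that $R$ misses a private row of $j$. Let $x$ satisfy all rows outside $S\cap R$, and put $\mu=\sum_{j'\ne j}x_{j'}$. The missing row gives $\mu\ge1$. Averaging the selector rows in $G_j$ gives $x_j+\varepsilon'\mu\ge1$. Therefore
$$x_j+\mu\ge1+(1-\varepsilon')\mu\ge2-\varepsilon'>2-\varepsilon.$$
So a $(2-\varepsilon)$-shortlist contains every private row. □

As in [11], we obtain the sets from codes. The *graph* of a word in $[q]^w$ is its set of (position, symbol) pairs, a $w$-element subset of a ground set of size $qw$. Two graphs have one common point for each position where the words agree.

We use the following form of the Gilbert–Varshamov bound. Let $0<\xi<1$, $q=\lceil2e/\xi\rceil$ and $b=\lceil\xi w\rceil$. The fraction of words that agree with a given word in at least $\xi w$ positions is at most $\binom wbq^{-b}\le(e/(\xi q))^b\le2^{-\xi w}$. Consequently,

$$\text{greedy selection finds at least }2^{\xi w}\text{ words, any two agreeing in fewer than }\xi w\text{ positions.}\tag{5}$$

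**Theorem 2.** *For $k\ge4$ and $0<\varepsilon<1$,*
$$s(k,2-\varepsilon)\ge\max\Big\{\frac{k^2}4,\ \ 2^{\varepsilon^2k/6-1},\ \ \Big(\frac{\sqrt k}2\Big)^{\varepsilon\sqrt k/2}\Big\}.$$

*Proof.* We apply Lemma 3 three times. For the first bound, take all singletons of $[p]$ with $p=\lceil(k+1)/2\rceil$. Then $(k-p+1)p\ge k^2/4$.

For the second, put $w=\lfloor\varepsilon k/6\rfloor$. The bound is trivial if $w=0$. Otherwise use (5) with $\xi=\varepsilon$. Since $q-1<6/\varepsilon$, we have $p-w=(q-1)w<k$. The number of sets is at least $2^{\varepsilon w}\ge2^{\varepsilon^2k/6-1}$.

For the third, Bertrand's postulate gives a prime $q$ with $\sqrt k/2<q\le\sqrt k$. Take the graphs of the polynomials over $\mathbb F_q$ of degree less than $\lceil\varepsilon q\rceil$. Here $w=q$ and $p-w=q^2-q<k$. There are $q^{\lceil\varepsilon q\rceil}$ such graphs, and any two meet in fewer than $\varepsilon q$ points. □

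**Corollary 1.** *For $0<\varepsilon\le1/16$, we have $s(k,2-\varepsilon)\le k\,(1/\varepsilon)^{O(1+\varepsilon^2k)}$. For any sequence $\varepsilon_k\in(0,1)$, the size $s(k,2-\varepsilon_k)$ is bounded by a polynomial in $k$ if and only if $\varepsilon_k=O(1/\sqrt k)$.*

*Proof.* Apply Theorem 1 with $r=\lfloor1/(8\varepsilon)\rfloor$. Then $1/(8r)\ge\varepsilon$ and $h\le1+2k/r^2\le1+512\varepsilon^2k$, which proves the first claim.

If $\varepsilon_k\le C/\sqrt k$, use this claim with $\varepsilon=C/\sqrt k$ for large $k$, and note that $s$ is nonincreasing in $\alpha$. If $\varepsilon_k\sqrt k$ is unbounded, the third bound of Theorem 2 exceeds every polynomial along a subsequence. □

## 3 Hardness of finding weak shortlists

Instance (4) does not make weak shortlists hard to find, because any one of its $t$ unit vectors will do. We now attach a formula to each of the $t$ choices, so that a choice is cheap only if its formula is satisfiable. A small weak shortlist then discards most of the formulas while keeping a satisfiable one.

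A *label cover* instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling of $U$ by $\Sigma$ and of $V$ by $\Gamma$ satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following result of Bafna et al. [1], in the form stated in [10, Theorem 2.2].

> For every $\delta>0$ there are a constant $C'$ and a polynomial-time reduction from 3-CNF formulas of size $\nu$ to biregular label cover instances of size at most $\nu\log^{C'}\nu$, with degrees and alphabet sizes at most $C'$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of them.

We first need an arbitrarily large constant gap for CKVLP. The random partitions of the labels below are in the spirit of the partition systems used for set cover [5]. Zero rows are permitted in this lemma.

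**Lemma 4.** *For every integer $\gamma\ge1$ there is a constant $C$ such that the following holds for all large $\nu$. A 3-CNF formula of size at most $\nu$ can be converted, in time polynomial in $\nu$, into a CKVLP instance with unit costs, at least one zero row, and violation bound $\kappa=\lceil\nu\log^C\nu\rceil$. Its optimal value is at most 1 if the formula is satisfiable, and greater than $\gamma$ otherwise.*

*Proof.* Put $\ell=2\gamma+3$ and $K_0=1$. For $j=1,\dots,\ell$, put
$$q_j=32\ell K_{j-1}^2,\qquad K_j=\gamma\ell q_j^2.$$
Take the label cover instance for $\delta=1/q_\ell$, and let $d$ be the degree of the vertices of $V$.

For $u\in U$ and $\sigma\in\Sigma$, introduce a variable $x_{u\sigma}$ of cost $1/|U|$. Define
$$\omega_u=\sum_\sigma x_{u\sigma},\qquad\mu_e(b)=\sum_{\sigma:\,\pi_e(\sigma)=b}x_{u\sigma}\quad\big(e=(u,v),\ b\in\Gamma\big).$$
The cost of $x$ is the average $\mathbb E_u\,\omega_u$.

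A random row of *level* $j$ is drawn as follows, where $q=q_j$. Choose $v\in V$ uniformly. Then choose edges $e_1,\dots,e_q$ at $v$ and a map $\chi:\Gamma\to[q]$, uniformly and independently. The row is
$$X:=\frac1q\sum_{i=1}^q\ \sum_{b:\,\chi(b)=1}\mu_{e_i}(b)\ \ge\ 1.$$
By biregularity, the endpoint of each $e_i$ in $U$ is uniformly distributed.

Let $Z=|V|\prod_jd^{q_j}q_j^{|\Gamma|}=O(|V|)$. List all outcomes of level $j$ equally often, so that this level has $Zq_j$ rows. Allow $Z\sum_j(q_j-1)$ violations. Then $x$ is feasible if and only if

$$\sum_{j=1}^\ell q_j\Pr\nolimits_j[X\ge1]\ge\ell,\tag{6}$$

where $\Pr_j$ refers to a random row of level $j$.

Suppose that some labeling satisfies all edges, and let $x$ be the indicator vector of its labels on $U$. This vector has cost 1. We have $X=1$ whenever $\chi$ sends the label of $v$ to 1, which has probability $1/q_j$. So (6) holds.

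Now suppose that the formula is unsatisfiable and that $\mathbb E_u\,\omega_u\le\gamma$. Fix $j$, and write $q=q_j$ and $K=K_{j-1}$. Call an edge $(u,v)$ *low* if $\omega_u\le K$, *middle* if $K<\omega_u\le K_j$, and *high* otherwise. Let $X_{\rm low}$ and $X_{\rm mid}$ be the contributions of the low and middle edges to $X$. If $X\ge1$, then some $e_i$ is high, or $X_{\rm mid}\ge1/2$, or $X_{\rm low}\ge1/2$.

For the first two events, Markov's inequality gives
$$q\Pr[\text{some }e_i\text{ is high}]\le\frac{q^2\gamma}{K_j}=\frac1\ell,\qquad q\Pr\big[X_{\rm mid}\ge\tfrac12\big]\le2\,\mathbb E_u\big[\omega_u\mathbf 1\{K_{j-1}<\omega_u\le K_j\}\big].$$

For the third, put $\mu'_e=\mu_e$ on low edges and $\mu'_e=0$ on the others. Let $f=\frac1q\sum_i\mu'_{e_i}$, and let $f_v$ be the average of $\mu'_e$ over all edges at $v$. Conditioned on the chosen edges, $X_{\rm low}$ has mean at most $K/q\le1/4$ and variance at most $\|f\|_2^2/q$. The edges are independent given $v$, so Chebyshev's inequality yields
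$$q\Pr\big[X_{\rm low}\ge\tfrac12\big]\le16\,\mathbb E\|f\|_2^2\le16\Big(\frac{K^2}q+\mathbb E_v\|f_v\|_2^2\Big).$$

To bound the last term, label the vertices independently at random. Give each $u$ with $\omega_u\le K$ the label $\sigma$ with probability $x_{u\sigma}/K$, and give each $v$ the label $b$ with probability $f_v(b)/K$. Assign all remaining probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_v\|f_v\|_2^2/K^2$. It is also at most $\delta\le1/q$. Hence
$$q\Pr\big[X_{\rm low}\ge\tfrac12\big]\le\frac{32K^2}q=\frac1\ell.$$

The intervals $(K_{j-1},K_j]$ are disjoint. Summing over $j$ therefore bounds the left side of (6) by $2+2\gamma<\ell$, and $x$ is infeasible.

Finally, rescale the variables to obtain unit costs. The violation bound is $O(|V|)$, which is less than $\kappa$ for $C=C'+1$ and large $\nu$. Add zero rows, raising the bound by one for each, until it equals $\kappa$. This does not change the feasible vectors $x$. □

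The next lemma combines many such instances, in the manner of the OR-compositions used for kernel lower bounds [2].

**Lemma 5.** *Fix a rational $\varepsilon\in(0,1)$, and take $\kappa$ from Lemma 4 with $\gamma=\lceil4/\varepsilon\rceil$. From $t\ge2$ formulas $\varphi_1,\dots,\varphi_t$ of size at most $\nu$, we can construct, in time polynomial in $t$ and $\nu$, a CKVLP instance with $\kappa\le k=O(\kappa+\log t)$ and distinct rows $\rho_1,\dots,\rho_t$ such that:*

1. *if some $\varphi_j$ is satisfiable, then $OPT\le1$;*
2. *every feasible $x$ of cost at most $2-\varepsilon$ violates $\rho_j$ for some satisfiable $\varphi_j$.*

*Proof.* Put $\xi=\varepsilon/10$. Use (5) to find $t$ words of length $w_0=\lceil(\log_2t)/\xi\rceil$. The alphabet has constant size, so this takes time $t^{O(1)}$. Repeat each position $\lceil\kappa/(\xi w_0)\rceil$ times. The graphs $G_1,\dots,G_t$ of the resulting words have a common size $w$ with $\kappa/\xi\le w=O(\kappa+\log t)$, and any two meet in fewer than $\xi w$ points. Identify their union with $[p]$, where $p=O(w)$.

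Let $I_j$ be the instance obtained from $\varphi_j$ by Lemma 4, with its own vector of variables $x^j$. Write $\lambda_j$ for the sum of the entries of $x^j$, and put $\Lambda=\sum_j\lambda_j$. The new instance is

$$\begin{array}{lll}\min&\Lambda&\\ \text{rows}&\sum_{j:\,i\in G_j}\lambda_j\ge1&\forall i\in[p],\\ &ax^j+\Lambda-\lambda_j\ge1&\forall j\in[t]\text{ and every row }a\text{ of }I_j,\end{array}\tag{7}$$

with violation bound $k=p-w+\kappa$. We again call the first kind selector rows. Let $\rho_j$ be a row that comes from a zero row of $I_j$.

If $\varphi_j$ is satisfiable, take a feasible $x^j$ for $I_j$ of cost at most 1 and increase it until $\lambda_j=1$. Set the other vectors to zero. This violates $p-w$ selector rows, at most $\kappa$ rows coming from $I_j$, and no others. This proves the first claim.

For the second claim, let $x$ be feasible with $\Lambda\le2-\varepsilon$, and choose $j$ with the largest $\lambda_j$. We show that $\lambda_j\ge1-\varepsilon/2$ by the counting argument of the Johnson bound. We may assume that $\lambda_j<1$.

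At least $p-k=w-\kappa\ge(1-\xi)w$ selector rows hold. If selector row $i$ has value $y\ge1$, then, summing over ordered pairs,
$$\sum_{j'\ne j'':\ i\in G_{j'}\cap G_{j''}}\lambda_{j'}\lambda_{j''}=y^2-\sum_{j':\,i\in G_{j'}}\lambda_{j'}^2\ge y(y-\lambda_j)\ge1-\lambda_j.$$
Adding these inequalities gives
$$(1-\xi)w(1-\lambda_j)\le\xi w\Lambda^2\le4\xi w.$$
Thus $1-\lambda_j\le5\xi=\varepsilon/2$, as required.

It follows that $\Lambda-\lambda_j\le1-\varepsilon/2$. So $x$ violates $\rho_j$ and all $p-w$ selector rows outside $G_j$. It therefore violates at most $\kappa$ of the rows coming from $I_j$, and the other rows $a$ of $I_j$ satisfy $ax^j\ge\varepsilon/2$. Hence $(2/\varepsilon)x^j$ is feasible for $I_j$ and costs at most $4/\varepsilon\le\gamma$. By Lemma 4, $\varphi_j$ is satisfiable. □

**Theorem 3.** *Fix $\alpha\in[1,2)$, and suppose that a deterministic polynomial-time algorithm returns a weak $\alpha$-shortlist $R$ for every CKVLP instance.*

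1. *If $|R|$ is always bounded by a polynomial in $k$, then P = NP.*
2. *There is a constant $D=D(\alpha)$ such that, if $|R|\le2^{k/\log^Dk}$ whenever $k$ is large, then ETH fails.*

*Proof.* Choose a rational $\varepsilon\in(0,1)$ with $\alpha\le2-\varepsilon$. Given $t$ formulas, run the algorithm on the instance of Lemma 5 and keep the formulas $\varphi_j$ with $\rho_j\in R$. If one of the given formulas is satisfiable, then some feasible $x$ of cost at most $2-\varepsilon$ violates only rows of $R$. By Lemma 5, we keep a satisfiable formula.

Suppose that $t$ is large enough to guarantee $|R|\le t/2$. We can then decide a formula $\varphi$ of size $\nu$ by pruning its self-reduction tree, a classical method [7]. Start with the list consisting of $\varphi$. In each round, substitute both values of the next variable into every formula on the list, repeat entries until there are exactly $t$, and prune as above. If the list becomes empty, reject.

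After each round the list has at most $t/2$ members, and it has a satisfiable member if and only if $\varphi$ is satisfiable. After $O(\nu)$ rounds no variables remain. The total time is polynomial in $t$ and $\nu$.

For the first claim, let $|R|=O(k^a)$ for an integer $a\ge1$, and take $t=2\nu^{2a}$. Then $k=O(\nu\log^C\nu)$, so $|R|\le t/2$ for large $\nu$. This decides 3-SAT in polynomial time.

For the second, take $D=C+2$ and $t=2^{\lceil\nu/\log\nu\rceil}$. Then $k=\Theta(\nu\log^C\nu)$, so $|R|\le2^{O(\nu/\log^2\nu)}\le t/2$ for large $\nu$. This decides formulas of size $\nu$ in time $2^{o(\nu)}$, which contradicts ETH by the sparsification lemma [9]. □

## 4 Discussion

Algorithm 1 covers only ratios close to 2. For every $\alpha>1$, there are still shortlists whose size is independent of $m$, and they can be found from the dual program

$$g(T)=\max\Big\{\sum_{i\notin T}y_i\ \Big|\ \sum_{i\notin T}y_ia_i\le c,\ y\ge0\Big\}.\tag{8}$$

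Put $\eta=1-1/\alpha$ and $\ell=\lfloor k/\eta\rfloor$. All ties below are broken by a fixed rule.

**Algorithm 2**

**Step 1:** For every $W\subseteq[\ell]$ with $|W|\le k$, perform one *run* of Steps 2 and 3, starting with $T=\emptyset$ and a clock at 0.

**Step 2:** Begin a *round*. Find an optimal solution $y$ of (8), and order $M\setminus T$ by nonincreasing $y_i$.

**Step 3:** Scan the rows in this order. For each row, advance the clock by one, and mark the row if the clock value lies in $W$. As soon as more than an $\eta$ fraction of the rows scanned in this round are marked, add the marked rows to $T$ and return to Step 2. End the run if no row remains to be scanned or the clock would exceed $\ell$.

**Step 4:** Output the set $R$ of rows that are marked in at least one run.

**Theorem 4.** *For $\alpha>1$, the output of Algorithm 2 is an $\alpha$-shortlist of size at most $\big(e\alpha/(\alpha-1)\big)^k$. For rational $\alpha$, such a shortlist can be found in polynomial time. Moreover, for $k\ge2$ and $0<\theta\le1/16$,*
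$$\Big(\frac1{2e\,\theta\ln(1/\theta)}\Big)^{k-1}\le s(k,1+\theta)\le\Big(\frac{e(1+\theta)}\theta\Big)^k.$$

*Proof.* Fix a small set $S$, and consider the run in which a scanned row is marked exactly when it belongs to $S$. No row is marked twice, so this is the run of some $W$ in Step 1. Its final set $T$ is contained in $S\cap R$. It is therefore enough to prove $g(T)\le\alpha g(S)$.

Suppose otherwise, and let $y$ be the dual solution of the last round. Its restriction to $M\setminus S$ is feasible for the dual of $g(S)$. Thus $\sum_{i\notin S}y_i\le g(S)<g(T)/\alpha$, and
$$\sum_{i\in S\setminus T}y_i>\eta\sum_{i\notin T}y_i.$$
The vector $y$ is a nonnegative combination of the indicator vectors of the prefixes of the order. Hence some prefix has more than an $\eta$ fraction of its rows in $S$. Its length is less than $|S\setminus T|/\eta$. The earlier rounds scanned at most $|T|/\eta$ rows in total. So the last round would have enlarged $T$ at a clock value less than $k/\eta$, which is a contradiction.

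A row marked at time $j$ in the run of $W$ is also marked at time $j$ in the run of $W\cap[j]$. So each row of $R$ is the row marked at time $\max W$ in the run of some nonempty $W$. This gives
$$|R|\le\sum_{j\le k}\binom\ell j\le\Big(\frac{e\ell}k\Big)^k\le\Big(\frac e\eta\Big)^k.$$
If the number of sets $W$ is at least $m$, we output $M$ instead. Otherwise there are fewer than $m$ runs, each solving at most $k+1$ linear programs.

For the lower bound, put $\delta=1/\ln(1/\theta)$ and $q=\lceil\delta/\theta\rceil$. Then $2\le q\le1/\theta$, so $q^\delta\le e$. A Hamming ball of radius $\delta(k-1)$ in $[q]^{k-1}$ contains at most $2^{k-1}q^{\delta(k-1)}\le(2e)^{k-1}$ words. Greedy selection therefore gives at least $(q/(2e))^{k-1}$ words at pairwise distance greater than $\delta(k-1)$. If there is only one word, the bound is trivial.

Otherwise, let the $G_j$ be the complements of their graphs. Then $w=(q-1)(k-1)$ and $p-w=k-1$. For $j\ne j'$, we have $|G_j\setminus G_{j'}|>\delta(k-1)>\theta w$. Lemma 3 with $\varepsilon=1-\theta$ completes the proof. □

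Theorems 2 and 4 give $s(k,\alpha)=2^{\Theta(k)}$ for every fixed $\alpha\in(1,2)$, and Theorem 4 gives the last line of the table in Section 1.

Two questions remain open. First, for $\varepsilon\ge1/\sqrt k$, the exponents in Theorem 2 and Corollary 1 can differ by a factor of order $\log(1/\varepsilon)$. A similar logarithm separates the classical bounds for cover-free families [4, 8]. By Lemma 3, any upper bound on $s(k,2-\varepsilon)$ also bounds the size of constant-weight codes. Second, Theorem 3 treats only fixed $\alpha<2$. We do not know how far below $2-\Theta(1/\sqrt k)$ a polynomial-time algorithm can go with weak shortlists of polynomial size.
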